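# The Exact Value of Learning in Provably Safe Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control (LBMPC) obtains safety from a linear model with bounded error and leaves performance to a learned model. This paper determines how much performance learning can deliver. The modeling error may be the output of any unknown continuous system with hidden state, and the cost is convex. We show that the best long-run cost a safe controller can guarantee is a concave function $V(h)$ of the topological entropy $h$ of the hidden dynamics, and we give a formula for it. One deterministic LBMPC scheme with horizon $N$, which knows neither the model nor $h$, attains the whole curve to within $O(1/N)$. No safe controller has a better worst case, even if it is given the model equations. No excitation, smoothness bound, matching condition or small-gain condition is needed. At $h=0$, which includes every continuous memoryless nonlinearity, the scheme matches a safe controller that is told all future errors in advance. With $m$ inputs, the curve equals the robust min-max value for $h\ge\log(m+1)$, and this threshold is sharp. We also construct a safe controller that generates sufficient excitation, at the optimal rate, on a polytope determined by the nominal model.

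## 1 Introduction

A robust controller regards modeling error as an opponent, and a learning controller regards it as something to predict. The LBMPC scheme of Aswani, Gonzalez, Sastry and Tomlin [1] takes both views. It enforces constraints on a linear model with bounded error, as in tube MPC [2], and evaluates cost on a learned model called the oracle. Safety then holds whatever the oracle says. Much less is known about performance. The convergence results of [1] require an error that is a function of the measured state and input. They also assume sufficient excitation, whose design is left open.

This paper asks what the architecture is ultimately worth. Given only a linear model and a bound on its error, (a) how much can a safe controller gain by learning, (b) which property of the error decides this, and (c) must any worst-case performance be given up in exchange?

The deciding property is the topological entropy $h$ of the unmeasured dynamics that generate the error. The best guaranteed average cost is

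$$V(h)=\lim_{L\to\infty}\frac1L\ \sup_{|\mathcal S|\le e^{hL}}\ \inf_{\pi}\ \max_{w\in\mathcal S}\ c(\pi,w).\tag{1}$$

Here $\mathcal S$ is a list of disturbance sequences of length $L$, $\pi$ is a safe causal policy for the *linear* model, and $c$ is its total cost. As $h$ grows, (1) passes from the max-min value of control with full preview to the min-max value of robust control. A single scheme approaches every point of this curve, so the answer to (c) is no, in the long run.

The main difficulty is that the error reacts to the controller, whereas (1) involves only fixed sequences. A forecast changes the plan, and the plan changes the error. The structure of [1] resolves this. Its safe plans form a convex set that does not depend on the oracle, so some plan is optimal against the forecast that it induces. We therefore need no stability or controllability assumption on the true or learned model.

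Existing performance guarantees for nonparametric control use more prior knowledge. The results in [3–6] place the unknown dynamics in a known reproducing kernel Hilbert space. They also require matched uncertainty [3], value function bounds for every estimate [4], drift conditions for every policy [5], or controllability of every plausible model [6]. In return, [4–6] give finite-time guarantees relative to a controller that knows the model. Exact minimax solutions are known for particular linear parametric families [7, 8], and an exact stabilizability threshold is known for scalar Lipschitz systems [9]. Safe regret minimization [10] treats the disturbance as arbitrary, which is our case $h=\infty$. Zames [11] called for a theory relating adaptive performance to complexity. To our knowledge, no earlier result gives the exact optimal performance under nonparametric dynamic uncertainty.

The closest mathematical precedent is due to Neyman and Okada [12, 13]. They obtained concavification formulas for finite repeated games in which one player's strategies have bounded entropy or bounded growth. A related trade-off for sequence prediction appears in [14]. Our setting adds a state, hard constraints and an unknown infinite-dimensional family of reactive opponents, against which a deterministic controller must succeed on every trajectory. We borrow several other ideas. Self-consistent forecasts appear in [15, 16], and fixed-point arguments for continuous perturbations of linear systems appear in [17, 18]. Scenario trees come from [19], and our weight update is Blackwell's [20].

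After the preliminaries, we define the scheme and prove safety and a performance bound for an arbitrary oracle. We then construct a universal oracle and prove the main result, Theorem 4. The paper ends with the excitation design and an example in which (1) is evaluated exactly.

## 2 Preliminaries

This section fixes the notation, the model and the performance criteria.

### 2.1 Mathematical Notation

Vectors and finite sequences carry the maximum norm, and logarithms are natural. A *word* is a finite disturbance sequence. A *law* is a finitely supported probability measure, and $H(\mu)$ is its Shannon entropy. We use four standard facts.

- **Kakutani.** A set-valued map from a nonempty compact convex subset of $\mathbb R^d$ to itself, with closed graph and nonempty convex values, has a fixed point.
- **Minimax [21].** If $\Phi$ is compact and convex and every $F(\cdot,w)$ is continuous and convex, then $\min_{\pi\in\Phi}\sup_wF(\pi,w)=\sup_\mu\min_{\pi\in\Phi}\mathbb E_\mu F(\pi,w)$, where $\mu$ ranges over laws.
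- **Helly.** If a family of compact convex subsets of $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ members.
- **Sections of polytopes [22].** For a polytope $\mathcal P$, the set $\{u:(x,u)\in\mathcal P\}$ is Lipschitz in $x$, in the Hausdorff metric, where it is nonempty.

### 2.2 Model

The state $x\in\mathbb R^p$ is measured, the input is $u\in\mathbb R^m$, and

$$x_{n+1}=Ax_n+Bu_n+w_n,\qquad w_n\in\mathcal W.$$

The pair $z_n=(x_n,u_n)$ must remain in $\mathcal Z=\mathcal X\times\mathcal U$. The sets $\mathcal X,\mathcal U,\mathcal W$ are compact convex polytopes. The stage cost $\ell:\mathcal Z\to[0,1]$ is convex and Lipschitz.

Our standing assumption is the strict form of the usual tube condition. There are a gain $K$, with $A_K=A+BK$ Schur stable, and a nonempty polytope $\Omega$ such that

$$\Omega\subset\operatorname{int}\mathcal X,\qquad K\Omega\subset\operatorname{int}\mathcal U,\qquad A_K\Omega\oplus\mathcal W\subset\operatorname{int}\Omega.\tag{2}$$

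These objects are the *nominal data*. We take $x_0\in\Omega$. A controller is a deterministic causal feedback law. It is *safe* if $z_n\in\mathcal Z$ for all $n$ and all disturbance sequences in $\mathcal W$.

The error is generated by an unknown system $\Delta$ whose hidden state lies in a set $\Xi$:

$$\zeta_{n+1}=f(\zeta_n,z_n),\qquad w_n=g(\zeta_n,z_n)\in\mathcal W.$$

Let $\mathcal C_L$ be the set of continuous maps $\mathcal Z^L\to\mathcal W^L$ whose $i$-th component depends only on $z_0,\dots,z_i$. It is complete and separable in the supremum norm. Let $G_L^\zeta$ be the map $(z_0,\dots,z_{L-1})\mapsto(w_0,\dots,w_{L-1})$ produced by $\Delta$ from $\zeta_0=\zeta$. We assume only that every $G^\zeta_L$ belongs to $\mathcal C_L$.

**Definition 1.** Let $r(L,\delta)$ be the least number of closed $\delta$-balls of $\mathcal C_L$ that cover $\{G^\zeta_L:\zeta\in\Xi\}$. The *entropy* of $\Delta$ is

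$$h(\Delta)=\sup_{\delta>0}\ \limsup_{L\to\infty}\frac1L\log r(L,\delta)\in[0,\infty].$$

This is Bowen's definition [23], applied to the output and taken uniformly over inputs.

**Example 1.** The model $w_n=g(x_n,u_n)$ of [1] has entropy zero for every continuous $g$, even if $g$ makes the plant chaotic.

More generally, let $\Xi\subset\mathbb R^d$ be compact, let $f,g$ be continuous, and let $f$ be $\lambda$-Lipschitz in $\zeta$ in some norm, with $\lambda\ge1$. Covering $\Xi$ at a scale proportional to $\lambda^{-L}$ gives $h(\Delta)\le d\log\lambda$. Thus delays, contracting or undamped hidden modes, and quasi-periodic loads have entropy zero. Arbitrary switching among $M$ continuous maps has entropy at most $\log M$. Arbitrary disturbances are included through the shift on $\Xi=\mathcal W^{\mathbb N}$.

**Remark 1.** Every word is produced by a periodic system, which has entropy zero. A controller that respects the constraints for all zero-entropy systems is therefore already safe in our sense.

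### 2.3 Policies and Performance

A *policy* $\pi$ of length $N$ consists of an initial state and arbitrary maps $u_i:\mathcal W^i\to\mathbb R^m$, $0\le i<N$. A word $w\in\mathcal W^N$ then determines a trajectory $z(\pi,w)$. Let $\Pi_N$ be the set of policies for which $z(\pi,w)\in\mathcal Z^N$ and $x_N\in\mathcal X$ for every $w$. For $\sigma\in\{0,1\}$ define

$$c(\pi,w)=\sum_{i<N}\ell(z_i(\pi,w)),\qquad J_N(w)=\inf_{\pi\in\Pi_N}c(\pi,w),\qquad c^\sigma=c-\sigma J_N\in[0,N].$$

Thus $J_N(w)$ is the cost of a safe policy that is told $w$ in advance and may choose its initial state. In closed loop we measure

$$\mathrm{Loss}^\sigma_T=\sum_{n<T}\ell(z_n)-\sigma J_T(w_0,\dots,w_{T-1}).$$

This is the cost when $\sigma=0$, and the regret relative to full preview when $\sigma=1$.

The finite-horizon form of (1) is

$$S^\sigma_L(h)=\frac1L\sup_{\mathcal S}\ \inf_{\pi\in\Pi_L}\ \max_{w\in\mathcal S}c^\sigma(\pi,w),$$

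where $\mathcal S\subset\mathcal W^L$ is finite and $1\le|\mathcal S|\le e^{hL}$. We also need a stochastic counterpart. For laws $\mu$ on $\mathcal W^N$, and with $0\cdot\infty=0$, put

$$D^\sigma(\mu)=\inf_{\pi\in\Pi_N}\mathbb E_\mu c^\sigma(\pi,w),\qquad P^\sigma_N(\beta)=\sup_\mu\,[D^\sigma(\mu)-\beta H(\mu)],$$

$$V^\sigma_N(h)=\inf_{\beta\ge0}\,[\beta h+P^\sigma_N(\beta)/N].\tag{3}$$

If $w^*$ is a most likely word of $\mu$, then $H(\mu)\ge1-\mu(w^*)$. Hence $D^\sigma(\mu)\le D^\sigma(\delta_{w^*})+NH(\mu)$, and so $P_N^\sigma(\beta)=\sup_wD^\sigma(\delta_w)$ for $\beta\ge N$. The infimum in (3) may therefore be restricted to $\beta\le N$. It follows that $V^\sigma_N$ is concave, nondecreasing and $N$-Lipschitz, and that $V_N^\sigma(0)=\sup_wD^\sigma(\delta_w)/N$.

## 3 Learning-Based MPC

We first show how safe policies can be perturbed and joined. We then define the scheme and bound its loss by the prediction error of the oracle.

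### 3.1 Construction of Safe Policies

Starting from $\mathcal X_0=\mathcal X$, define the polytopes

$$\mathcal Z_j=\{(x,u)\in\mathcal Z:\{Ax+Bu\}\oplus\mathcal W\subset\mathcal X_{j-1}\},\qquad\mathcal X_j=\operatorname{Proj}_x\mathcal Z_j.\tag{4}$$

By backward induction, $\pi\in\Pi_N$ if and only if $z_i(\pi,w)\in\mathcal Z_{N-i}$ for all $i$ and $w$.

**Lemma 1.** *There is $\lambda_N\ge1$ with the following property. Let $\pi\in\Pi_N$, and let $Qw=(Q_iw_i)_{i<N}$ for arbitrary maps $Q_i:\mathcal W\to\mathcal W$. Then some $\pi'\in\Pi_N$ satisfies*

$$c(\pi',w)\le c(\pi,Qw)+\lambda_N\|w-Qw\|\quad\text{for all }w.$$

*In particular, $J_N$ is $\lambda_N$-Lipschitz.*

*Proof.* Write $(x_i,u_i)=z_i(\pi,Qw)$. Set $x_0'=x_0$, and let $u_i'$ be the Euclidean projection of $u_i$ onto $\{u:(x_i',u)\in\mathcal Z_{N-i}\}$. Inductively $x_i'\in\mathcal X_{N-i}$, so this defines $\pi'\in\Pi_N$.

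Since sections are Lipschitz, $\|u_i'-u_i\|$ is at most a constant times $\|x_i'-x_i\|$. Therefore $\|x_{i+1}'-x_{i+1}\|$ is at most a constant times $\|x_i'-x_i\|$, plus $\|w-Qw\|$. Iterating and using that $\ell$ is Lipschitz gives the inequality. Constant maps $Q_i$ give the last claim. ∎

**Lemma 2.** *There is $C_0$, independent of $N$, with the following property. For every $\pi\in\Pi_N$ and $x\in\Omega$, some $\pi'\in\Pi_N$ starts at $x$ and, for every $w$, ends in $\Omega$ and satisfies $c(\pi',w)\le c(\pi,w)+C_0$.*

*Proof.* Choose $a\in(0,1)$ and $b$ with $\|A_K^i\|\le ba^i$. By (2) there is $\tau>0$ such that the closed $\tau$-neighborhoods of $\{(y,Ky):y\in\Omega\}$ and $A_K\Omega\oplus\mathcal W$ lie in $\mathcal Z$ and $\Omega$, respectively.

Let $z_i=z_i(\pi,w)$, and let $z_i^0$ be the trajectory of $u=Kx$ from $x$ under the same word. For $\gamma\in(a,1)$ put $\theta_i=\gamma^{\min(i,N-i)}$ and define

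$$e_0=0,\qquad e_{i+1}=A_Ke_i+(\theta_i-\theta_{i+1})(x^0_{i+1}-x_{i+1}),$$

$$z_i'=(1-\theta_i)z_i+\theta_iz_i^0+(e_i,Ke_i).$$

Substitution shows that $z'$ obeys the dynamics under $w$. It depends causally on $w$, starts at $x$ and ends at $x_N^0+e_N$.

For $1\le j\le i$ we have $|\theta_{j-1}-\theta_j|\le(\gamma^{-1}-1)\gamma^{j-i}\theta_i$. Hence

$$\|e_i\|\le b\operatorname{diam}(\mathcal X)\frac{1-\gamma}{\gamma-a}\,\theta_i.$$

Fix $\gamma$ so close to one that this implies $\|(e_i,Ke_i)\|\le\tau\theta_i$. Then $x_N'\in\Omega$, and $z_i'$ is a convex combination of $z_i$ and a point of $\mathcal Z$, with weight $\theta_i$ on the latter. So $z_i'\in\mathcal Z$ and $\ell(z_i')\le\ell(z_i)+\theta_i$. Take $C_0=2/(1-\gamma)$. ∎

Given the past, a safe policy restricts to a safe policy on any time interval. Conversely, Lemma 2 allows safe policies to be concatenated. If a word $w$ is cut into pieces $w^0,\dots,w^{k-1}$ of any lengths, we obtain

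$$\sum_{i<k}J(w^i)\le J(w)\le\sum_{i<k}J(w^i)+kC_0,\tag{5}$$

where the subscripts of $J$ are the respective lengths.

### 3.2 The Scheme and Its Safety

Fix a horizon $N$ and set

$$\rho=\frac1{2\lambda_N},\qquad M=\Big(2+\frac{\operatorname{diam}\mathcal W}{\rho}\Big)^{pN},\qquad\kappa=\frac1{2NM}.$$

Choose $\varepsilon\in(0,\rho]$ and $\Lambda$ so that

$$\frac{2pN\varepsilon}{\rho}\log\frac1\kappa\le\frac1{2N},\qquad e^{-\Lambda\varepsilon}=\kappa.\tag{6}$$

**Constraints.** Triangulate $\mathcal W$ into finitely many simplices of diameter at most $\varepsilon$, with node set $\mathcal T$. A *tree policy* consists of a state in $\Omega$ and an input for each word in $\mathcal T^i$, $i<N$. We require $z_i\in\mathcal Z$ and $x_N\in\Omega$ along every word of $\mathcal T^N$. Tree policies form a polytope $\Phi$. Those starting at $x$ form a polytope $\Phi(x)$, which contains the policy $u=Kx$.

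For $w\in\mathcal W^N$, let $\tilde w\in\mathcal T^N$ have independent entries, distributed according to the barycentric coordinates of the $w_i$. Then $\mathbb E\tilde w=w$ and $\|\tilde w-w\|\le\varepsilon$. Extend a tree policy to all words by $u_i(w)=\mathbb Eu_i(\tilde w)$. This is causal and deterministic. By linearity,

$$z(\pi,w)=\mathbb E\,z(\pi,\tilde w),\tag{7}$$

and likewise for $x_N$. The map $z(\pi,w)$ is jointly continuous and is affine in $\pi$.

**Oracle.** Time is divided into blocks of $N$ steps. At the start of block $k$, an *oracle* uses past data to return countably many models $G^\alpha\in\mathcal C_N$, with weights $q_\alpha\ge0$ that sum to one. A continuous $\mathcal W$-valued oracle in the sense of [1] is the case of one memoryless model.

By causality, the equation $w=G(z(\pi,w))$ has a unique solution $\hat w(G,\pi)$. It is computed by forward simulation and is continuous in $\pi$. Define the *surprise* of a word by

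$$s_k(\pi,w)=-\log\sum_\alpha q_\alpha\exp\big(-\Lambda\|w-\hat w(G^\alpha,\pi)\|\big).$$

The series converges uniformly, so $s_k$ is continuous. Also $0\le s_k\le s_{\max}:=\Lambda\operatorname{diam}\mathcal W$.

**Optimization.** Let $\mathcal B\subset[0,N]$ be a finite grid that contains both endpoints and has spacing at most $1/(1+s_{\max})$. For $j=(\sigma,\beta)\in\{0,1\}\times\mathcal B$ put

$$F_{k,j}(\pi,\pi',w)=c^\sigma(\pi,w)-\beta s_k(\pi',w)-P_N^\sigma(\beta)-C_0-3.$$

Let $\pi_i$ and $w^i$ be the policy used and the word observed in block $i$. Define the weights

$$a_{k,j}=\max\Big\{0,\ \sum_{i<k}F_{i,j}(\pi_i,\pi_i,w^i)\Big\}.$$

During block $k$, the scheme applies a policy $\pi_k$ that satisfies

$$\pi_k\in\operatorname*{arg\,min}_{\pi\in\Phi(x_{kN})}\ \max_{w\in\mathcal W^N}\ \sum_ja_{k,j}F_{k,j}(\pi,\pi_k,w).\tag{8}$$

**Theorem 1.** *For every oracle and every disturbance sequence in $\mathcal W$, problem (8) has a solution in every block, and the resulting controller is safe.*

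*Proof.* Suppose $x_{kN}\in\Omega$, and replace $\pi_k$ on the right of (8) by $\pi'\in\Phi(x_{kN})$. The objective is continuous in $(\pi,\pi')$ and convex in $\pi$. Its set of minimizers is therefore nonempty and convex, and has closed graph as a function of $\pi'$. Kakutani's theorem gives $\pi_k$. By (7) and convexity, the constraints hold throughout the block and $x_{(k+1)N}\in\Omega$. Induction completes the proof. ∎

**Remark 2.** As in [1], the constraints are linear and the oracle enters only the objective. The objective now discounts each scenario by its surprise. The oracle is simulated under $\pi_k$ and not under the decision variable, which keeps the minimization convex. Unlike [1], we optimize over feedback policies and replan every $N$ steps.

### 3.3 Performance of the Scheme

**Lemma 3.** *Fix $x\in\Omega$ and $\pi'\in\Phi(x)$, and write $s(w)=s_k(\pi',w)$. For every law $\mu$ on $\mathcal W^N$ there is $\pi\in\Phi(x)$ such that, for both $\sigma$ and all $\beta\in[0,N]$,*

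$$\mathbb E_\mu c^\sigma(\pi,w)\le P^\sigma_N(\beta)+\beta\,\mathbb E_\mu s(w)+C_0+3.$$

*Proof.* Partition $\mathbb R^p$ into half-open cubes of side $\rho$. Call a word *bad* if one of its $pN$ coordinates is within $\varepsilon$ of a grid value. Under a uniformly random translation of the grid, each word is bad with probability at most $2pN\varepsilon/\rho$. We can therefore fix a translation with $\mu(\text{bad})\le2pN\varepsilon/\rho$.

In each cube that meets $\mathcal W$, choose a representative in $\mathcal W$. Let $Q$ replace each entry of a word by its representative. The range of $Q$ has at most $M$ elements. Draw $w\sim\mu$ and then $\tilde w$, and let $\nu$ be the law of $Q\tilde w$.

We first bound $H(\nu)$. On the range of $Q$ define

$$\hat q(y)=\kappa+\sum_{\alpha:\ Q\hat w(G^\alpha,\pi')=y}q_\alpha.$$

Its total mass is at most $1+1/(2N)$. If $w$ is not bad, every word within $\varepsilon$ of $w$ has the same image under $Q$. In that case $Q\tilde w=Qw$, and (6) gives $e^{-s(w)}\le\hat q(Qw)$. If $w$ is bad, we use $\hat q\ge\kappa$ and $s\ge0$. Gibbs' inequality and (6) yield

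$$H(\nu)\le\mathbb E[-\log\hat q(Q\tilde w)]+\frac1{2N}\le\mathbb E_\mu s+\frac1N.\tag{9}$$

Next choose $\pi^0\in\Pi_N$ that minimizes $\mathbb E_\nu c$ to within $1/2$. It also minimizes $\mathbb E_\nu c^\sigma$ to within $1/2$ for both $\sigma$. Apply Lemma 1 with $Q$, apply Lemma 2 with $x$, and restrict the result to $\mathcal T^N$. This gives $\pi\in\Phi(x)$. By (7) and Jensen's inequality,

$$\mathbb E_\mu c(\pi,w)\le\mathbb E\,c(\pi,\tilde w)\le\mathbb E_\nu c(\pi^0,\cdot)+\lambda_N\rho+C_0.$$

Since $\|w-Q\tilde w\|\le2\rho$, we also have $\mathbb E_\mu J_N\ge\mathbb E_\nu J_N-1$. Hence

$$\mathbb E_\mu c^\sigma(\pi,w)\le D^\sigma(\nu)+C_0+2\le P^\sigma_N(\beta)+\beta H(\nu)+C_0+2.$$

Now use (9) and $\beta\le N$. ∎

From here on, $C=C_0+4$. For $T=kN$, the average surprise is $\bar s_T=\frac1T\sum_{i<k}s_i(\pi_i,w^i)$.

**Theorem 2.** *There is $C_N$, depending only on $N$ and the nominal data, such that for every oracle, every disturbance sequence in $\mathcal W$, both $\sigma$ and every $T=kN>0$,*

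$$\frac{\mathrm{Loss}^\sigma_T}{T}\le V^\sigma_N(\bar s_T)+\frac CN+\frac{C_N}{\sqrt T}.$$

*Proof.* By Lemma 3 with $\pi'=\pi_k$, every law $\mu$ admits a policy $\pi\in\Phi(x_{kN})$ with $\mathbb E_\mu F_{k,j}(\pi,\pi_k,w)\le0$ for all $j$. By the minimax theorem, the optimal value of (8) is at most zero. Writing $y_{k,j}=F_{k,j}(\pi_k,\pi_k,w^k)$, we get $\sum_ja_{k,j}y_{k,j}\le0$. Thus

$$\sum_ja_{k+1,j}^2\le\sum_j(a_{k,j}+y_{k,j})^2\le\sum_ja_{k,j}^2+\sum_jy_{k,j}^2.$$

The last sum is bounded by a constant $C_N^2$. It follows that $\sum_{i<k}y_{i,j}\le C_N\sqrt k$ for every $j$.

Given $\beta\in[0,N]$, round it up to $\mathcal B$. This does not increase $P_N^\sigma$, and it increases each $\beta s_i$ by at most one. With the left inequality in (5),

$$\mathrm{Loss}^\sigma_T\le\sum_{i<k}c^\sigma(\pi_i,w^i)\le k\big(P^\sigma_N(\beta)+C\big)+\beta T\bar s_T+C_N\sqrt k.$$

Divide by $T$ and take the infimum over $\beta$. ∎

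**Remark 3.** Safety does not depend on the oracle, and the performance bound depends on it only through the observable number $\bar s_T$. Any ensemble of continuous $\mathcal W$-valued predictors can be used.

## 4 The Oracle

We now construct one oracle whose average surprise is asymptotically at most $h(\Delta)$ for every $\Delta$. We then show that the resulting guarantee cannot be improved by any safe controller.

### 4.1 A Universal Oracle

For every multiple $L$ of $N$, fix a countable dense subset of $\mathcal C_L$. Enumerate the nonempty finite subsets of these sets as $\mathcal L_1,\mathcal L_2,\dots$, with lengths $L_1,L_2,\dots$.

Define a prior as follows. Draw $j$ with probability $2^{-j}$ and cut time into intervals of length $L_j$. For each interval, independently draw a uniform element of $\mathcal L_j$.

Now take the element drawn for the interval containing block $k$. Substitute the pairs $z_n$ observed since that interval began, and keep the $N$ components that belong to block $k$. This gives a random $\mathbf G_k\in\mathcal C_N$ with countably many possible values. The *universal oracle* returns the distribution of $\mathbf G_k$ under the prior reweighted in proportion to

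$$Y_k=\exp\Big(-\Lambda\sum_{i<k}\|w^i-\hat w(\mathbf G_i,\pi_i)\|\Big).$$

The prior serves only to define weights, so the oracle is deterministic.

**Theorem 3.** *Let $h(\Delta)<\infty$ and $\eta>0$. There is $\delta>0$ with the following property. If $\zeta_{n+1}=f(\zeta_n,z_n)$, $w_n\in\mathcal W$ and $\|w_n-g(\zeta_n,z_n)\|\le\delta$ for all $n$, then the universal oracle satisfies $\limsup_T\bar s_T\le h(\Delta)+\eta$.*

*Proof.* Fix the realized trajectory, and take expectations under the prior. By construction $\exp(-s_k(\pi_k,w^k))=\mathbb EY_{k+1}/\mathbb EY_k$. So $T\bar s_T=-\log\mathbb EY_k$ for $T=kN$.

Covering numbers are nondecreasing in $L$, so finite entropy implies that all of them are finite. The closure $\mathcal K$ of $\{G_N^\zeta:\zeta\in\Xi\}$ is therefore compact.

Call $w$ a *$\delta$-solution* for $(G,\pi)$ if $\|w-G(z(\pi,w))\|\le\delta$. There is $\delta>0$ such that any two $2\delta$-solutions for the same $(G,\pi)\in\mathcal K\times\Phi$ are within $\eta/(2\Lambda)$ of each other. Otherwise, compactness would give two distinct exact solutions for some $(G,\pi)$, contrary to uniqueness.

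Choose a multiple $L$ of $N$ with $\log r(L,\delta)\le L(h(\Delta)+\eta/2)$. By density, some $\mathcal L_j$ of length $L$ has at most $r(L,\delta)$ elements and approximates every $G^\zeta_L$ to within $2\delta$.

Consider the following event. The index $j$ is drawn, and on each of the first $\lceil T/L\rceil$ intervals the element drawn is within $2\delta$ of $G_L^\zeta$, where $\zeta$ is the true hidden state at the start of that interval. This event has prior probability at least $2^{-j}r(L,\delta)^{-\lceil T/L\rceil}$.

On this event, $\|\mathbf G_i-G_N^{\zeta_{iN}}\|\le2\delta$ for all $i<k$. Both $w^i$ and $\hat w(\mathbf G_i,\pi_i)$ are then $2\delta$-solutions for $(G_N^{\zeta_{iN}},\pi_i)$, so $Y_k\ge e^{-k\eta/2}$. Consequently

$$T\bar s_T\le j\log2+(T+L)\big(h(\Delta)+\eta/2\big)+k\eta/2.$$

Divide by $T$ and let $T\to\infty$. ∎

### 4.2 The Value of Learning

**Theorem 4.** *For $\sigma\in\{0,1\}$ and $h\in[0,\infty]$, the limit $V^\sigma(h)=\lim_LS^\sigma_L(h)$ exists, and $|V^\sigma(h)-V_N^\sigma(h)|\le C/N$ for every $N$. Moreover:*

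*a) Scheme (8) with the universal oracle depends only on $N$ and the nominal data. It is safe, and for every $\Delta$, every $\zeta_0$ and both $\sigma$,*

$$\limsup_{T\to\infty}\frac{\mathrm{Loss}_T^\sigma}{T}\le V^\sigma(h(\Delta))+\frac{2C}N.$$

*b) For every $\sigma$, $h$ and $\eta>0$ there is a system $\Delta$ with compact $\Xi$, continuous $f,g$ and $h(\Delta)\le h$ that has the following property. Every safe controller, including one designed for this $\Delta$, satisfies*

$$\liminf_{T\to\infty}\frac{\mathrm{Loss}_T^\sigma}{T}\ge V^\sigma(h)-\eta\quad\text{for some }\zeta_0.$$

*In particular,*

$$\inf_{\text{safe controllers}}\ \ \sup_{h(\Delta)\le h,\ \zeta_0}\ \ \limsup_{T\to\infty}\frac{\mathrm{Loss}^\sigma_T}{T}=V^\sigma(h).$$

*Proof.* We omit $\sigma$ from $D,P,S,V$. By (5), $\mathrm{Loss}_T^\sigma$ has bounded increments, so its limiting averages can be computed along multiples of any block length.

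*Step 1: upper bound.* Theorems 2 and 3 show that the scheme satisfies

$$\limsup_T\mathrm{Loss}^\sigma_T/T\le V_N(h(\Delta))+C/N.\tag{10}$$

For infinite entropy, this follows from Theorem 2 and monotonicity of $V_N$.

*Step 2: hard systems.* Let $\mathcal S\subset\mathcal W^L$ be finite with $1\le|\mathcal S|\le e^{hL}$. Put

$$\operatorname{val}(\mathcal S)=\inf_{\pi\in\Pi_L}\max_{w\in\mathcal S}c^\sigma(\pi,w).$$

Let $\Delta_{\mathcal S}$ have hidden state space $\{0,\dots,L-1\}\times\mathcal S^{\mathbb N}$. It ignores $z$ and emits its stored words one after another, using the first coordinate as a counter. The space is compact and the maps are continuous. There are at most $L|\mathcal S|^{n/L+2}$ responses of length $n$, so $h(\Delta_{\mathcal S})\le h$.

Given the past, a safe controller acts on the next $L$ steps as an element of $\Pi_L$. Some word of $\mathcal S$ makes its $c^\sigma$ at least $\operatorname{val}(\mathcal S)$. Choosing such a word for each successive block defines an initial hidden state, because the controller is deterministic. For this state, (5) gives

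$$\liminf_T\mathrm{Loss}^\sigma_T/T\ge(\operatorname{val}(\mathcal S)-C_0)/L.\tag{11}$$

Apply (11) to the scheme, compare with (10), and take the supremum over $\mathcal S$:

$$S_L(h)\le V_N(h)+C/N+C_0/L.\tag{12}$$

*Step 3: from laws to lists.* We claim that

$$\liminf_LS_L(h)\ge V_N(h)-C_0/N.\tag{13}$$

First let $0<h<\infty$. Let $\bar V(h)$ be the supremum of $\sum_i\alpha_iD(\mu_i)/N$ over finitely many laws $\mu_i$ and probability weights $\alpha_i$ with $\sum_i\alpha_iH(\mu_i)\le hN$. This function is bounded, concave and nondecreasing. It is therefore continuous at $h$ and has a supergradient $\beta\ge0$ there. Every law satisfies

$$D(\mu)/N\le\bar V(h)+\beta\big(H(\mu)/N-h\big),$$

which gives $V_N(h)\le\bar V(h)$. For any $\eta>0$, continuity lets us choose $\mu_i,\alpha_i$ with

$$\sum_i\alpha_iH(\mu_i)<hN,\qquad\sum_i\alpha_iD(\mu_i)\ge N(V_N(h)-\eta).$$

Define a law $\nu$ on $\mathcal W^L$ by concatenating $\lfloor L/N\rfloor$ independent blocks and a fixed remainder. Give a fraction $\alpha_i+o(1)$ of the blocks the law $\mu_i$. Conditioning on earlier blocks and using (5), we obtain

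$$\frac1L\mathbb E_\nu c^\sigma(\pi,w)\ge V_N(h)-\eta-\frac{C_0}N-o(1),$$

uniformly over $\pi\in\Pi_L$.

The set $\mathcal S=\{w:\nu(w)\ge e^{-hL}\}$ has at most $e^{hL}$ elements. The weak law of large numbers, applied to $-\log\nu(w)$, gives $\nu(\mathcal S)\to1$. Since $0\le c^\sigma\le L$,

$$\max_{w\in\mathcal S}c^\sigma(\pi,w)\ge\mathbb E_\nu c^\sigma(\pi,w)-L\,\nu(\mathcal S^c).$$

This proves (13) for $0<h<\infty$. For $h=0$, use one point mass that nearly maximizes $D$ among point masses. For $h=\infty$, use one law that nearly maximizes $D$. In both cases take $\mathcal S$ to be the support of $\nu$.

*Step 4: conclusion.* Inequalities (12) and (13) hold for every $N$. Hence $S_L(h)$ converges, and its limit is within $C/N$ of $V_N(h)$. Now (10) gives (a). For (b), use (11) with large $L$ and a nearly optimal $\mathcal S$. ∎

**Remark 4.** Theorem 3 also shows that the bound in (a) degrades by an arbitrarily small amount when sufficiently small noise is added to the error, provided the total stays in $\mathcal W$.

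### 4.3 When Learning Stops Helping

Let $R^\sigma_L=\inf_{\pi\in\Pi_L}\sup_{w\in\mathcal W^L}c^\sigma(\pi,w)$ be the value of robust min-max control. Helly's theorem is a familiar way to count scenarios in convex programs [24]. Applied one stage at a time, it gives a threshold that does not depend on the state dimension.

**Theorem 5.** *The function $V^\sigma$ is concave, nondecreasing and continuous. Its value at zero is*

$$V^0(0)=\lim_L\frac1L\max_wJ_L(w),\qquad V^1(0)=0,$$

*and $V^\sigma(h)\le V^\sigma(0)+O(\sqrt h)$. For all $h\ge\log(m+1)$,*

$$V^\sigma(h)=\lim_LR^\sigma_L/L.$$

*Proof.* The first properties pass to the uniform limit from $V^\sigma_N$. The values at zero follow from $|\mathcal S|=1$. Also $V^\sigma(h)\le V^\sigma(0)+Nh+2C/N$, and for $0<h\le1$ we take $N=\lceil h^{-1/2}\rceil$.

For the last claim, fix $L$. For $y=(x_0,u_0,\dots,u_{L-1})$ and $w\in\mathcal W^L$, let $\phi_L(y,w)$ equal $\sum_i\ell(z_i)-\sigma J_L(w)$ if the trajectory satisfies the constraints, including $x_L\in\mathcal X$. Otherwise let it be $+\infty$. For shorter histories put

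$$\phi_i(y,w)=\min_{u\in\mathcal U}\ \sup_{d\in\mathcal W}\phi_{i+1}\big((y,u),(w,d)\big).$$

Each $\phi_i$ is convex and lower semicontinuous in $y$. Dynamic programming gives $\min_{x_0}\phi_0=R_L^\sigma$.

Fix $a<R^\sigma_L$. An *assignment* for $\mathcal S\subset\mathcal W^i$ consists of $x_0\in\mathcal X$ and one input in $\mathcal U$ for each proper prefix of its words. Call $\mathcal S$ *forcing* if no assignment makes $\phi_i\le a$ on all its words. The set $\mathcal S_0$ containing only the empty word is forcing.

Suppose that $\mathcal S_0,\dots,\mathcal S_i$ are finite and forcing, with $\mathcal S_{t+1}\subset\mathcal S_t\times\mathcal W$. By the recursion, $\mathcal S_i\times\mathcal W$ is forcing. Its assignments lie in a space of dimension at most $p+m\sum_{t\le i}|\mathcal S_t|$. Each of its words defines a compact convex set $\{\phi_{i+1}\le a\}$ of assignments, and these sets have empty intersection. Helly's theorem gives a forcing set $\mathcal S_{i+1}\subset\mathcal S_i\times\mathcal W$ with

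$$|\mathcal S_{i+1}|\le1+p+m\sum_{t\le i}|\mathcal S_t|.$$

By induction, $|\mathcal S_L|\le(p+1)(m+1)^L$. Every $\pi\in\Pi_L$ induces an assignment, so $\operatorname{val}(\mathcal S_L)\ge a$. Since $a$ was arbitrary, $S^\sigma_L(h)=R^\sigma_L/L$ for $h>\log(m+1)$ and all large $L$. Continuity gives the endpoint. ∎

**Corollary 1.** *Use scheme (8) with the universal oracle. If $w_n=g(x_n,u_n)$ for any continuous $g:\mathcal Z\to\mathcal W$, or more generally if $h(\Delta)=0$, then*

$$\limsup_{T\to\infty}\frac1T\Big[\sum_{n<T}\ell(z_n)-J_T(w_0,\dots,w_{T-1})\Big]\le\frac CN.$$

*Under arbitrary disturbances in $\mathcal W$, the long-run average cost of the same controller exceeds the optimal robust value by at most $2C/N$.*

*Proof.* Use (10) with $V_N^1(0)=0$, and then Theorems 4 and 5. ∎

### 4.4 Sufficient Excitation

Theorem 4 needs no excitation. The fixed-point idea nevertheless gives a solution to the excitation problem raised in [1]. A safe controller never leaves $\mathcal Z_1$, so in general it cannot cover all of $\mathcal X\times\mathcal U$. We cover the pairs that the linear model can safely reach with preview.

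Let $\mathcal Z_j^\Omega$ be given by (4) with $\mathcal X_0=\Omega$, and fix $t<N$. A *plan* from $x$ for $w\in\mathcal W^t$ is a trajectory $\hat z_0,\dots,\hat z_t$ under $w$ with $\hat x_0=x$ and $\hat z_i\in\mathcal Z^\Omega_{N-i}$. Let $\mathcal E$ be the set of $\xi$ such that, for all $x\in\Omega$ and $w\in\mathcal W^t$, some plan has $\hat z_t=\xi$. By convexity it suffices to check vertices, so $\mathcal E$ is a polytope determined by the nominal data, $t$ and $N$.

**Theorem 6.** *Suppose $\mathcal E\ne\emptyset$. There is a safe controller such that, whenever $w_n=g(z_n)$ with $g:\mathcal Z\to\mathcal W$ continuous,*

$$\mathrm{fill}_n:=\max_{\xi\in\mathcal E}\ \min_{i<n}\|\xi-z_i\|\to0.$$

*If $g$ is Lipschitz, with unknown constant, then $\mathrm{fill}_n=O(n^{-1/(p+m)})$.*

*Proof.* Use $u=Kx$ in the first block. At the start $n$ of a later block, let $d(z)=\min_{i<n}\|z-z_i\|$. Let $\mathcal O(z)$ be the average of the observed $w_i$ with weights $\max\{0,2d(z)-\|z-z_i\|\}$. At a data point, average the values recorded there. This function is $\mathcal W$-valued and continuous, being locally constant near each data point. If $\omega$ is the modulus of continuity of $g$, then

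$$\|\mathcal O(z)-g(z)\|\le\omega(2d(z)).$$

Choose $\xi\in\mathcal E$ with $d(\xi)=\mathrm{fill}_n$. Send each $\hat z\in\prod_{i\le t}\mathcal Z^\Omega_{N-i}$ to the set of plans from $x_n$ for the word $(\mathcal O(\hat z_i))_{i<t}$ that end at $\xi$. Kakutani's theorem gives a fixed point $\hat z$.

For $i\le t$, apply the projection of $\hat u_i$ onto the section of $\mathcal Z^\Omega_{N-i}$ at $x_{n+i}$. For $i>t$, apply any input in that section. The block is safe and ends in $\Omega$.

Put $e_i=\|z_{n+i}-\hat z_i\|$ and $b=\max_{i\le t}d(z_{n+i})$. Then $e_0=0$. As in Lemma 1, there is a constant $C'$ with

$$e_{i+1}\le C'\big(e_i+\omega(e_i)+\omega(2b+2e_i)\big),\qquad i<t.$$

Hence $\mathrm{fill}_n\le b+e_t\le\chi(b)$, where $\chi$ is a nondecreasing function, independent of $n$, that tends to zero at zero. It can be taken linear when $g$ is Lipschitz.

Suppose $\mathrm{fill}_{kN}>\chi(a)$ for some $a>0$. Since $\mathrm{fill}_n$ is nonincreasing, each of the blocks $1,\dots,k$ contains a point at distance greater than $a$ from all points of earlier blocks. Packing these points in $\mathcal Z$ gives $k\le(1+\operatorname{diam}(\mathcal Z)/a)^{p+m}$. Both claims follow. ∎

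**Remark 5.** When $\mathcal E$ has interior, a volume comparison shows that no sequence of points achieves a better order. This is the rate behind the bandwidth rule suggested in [1]. The argument that a plan either succeeds or yields new data also appears in [6, 25]. Here a fixed point supplies the plan, so reachability is needed only for the linear model.

## 5 Examples

We evaluate (1) for one family of systems, and then use that family to show the limits of the theory.

### 5.1 An Exact Curve

Let $p=m$ and $x_{n+1}=u_n+w_n$. Let $\mathcal W$ be a regular simplex centered at the origin, with Euclidean edge length one. Take

$$\mathcal U=[-1,1]^m,\qquad\Omega=[-2,2]^m,\qquad\mathcal X=[-3,3]^m,\qquad K=0.$$

All values scale with the cost, so we may use $\ell=2\|x\|_2^2$. Here $J_N=0$, and the two criteria coincide.

**Proposition 1.** *Let $\psi$ be the piecewise linear function through the points $(\log k,\,1-1/k)$, $k=1,\dots,m+1$, extended as a constant. Then $V^\sigma=\psi$.*

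*Proof.* Let $w,w'$ be independent with a common law $\nu$ on $\mathcal W$, and let $\operatorname{Var}$ denote the trace of the covariance. Then

$$2\operatorname{Var}(\nu)=\mathbb E\|w-w'\|_2^2\le1-\sum_y\nu(y)^2,$$

with equality if $\nu$ is supported on vertices. The circumradius of $\mathcal W$ also gives $2\operatorname{Var}(\nu)\le m/(m+1)$.

Harremoës and Topsøe [26] proved that $1-\sum_y\nu(y)^2$ is at most the value at $H(\nu)$ of the piecewise linear function through all points $(\log k,1-1/k)$, $k\ge1$. Thus $2\operatorname{Var}(\nu)\le\psi(H(\nu))$.

The optimal input cancels the conditional mean of the disturbance. The chain rule for entropy and concavity of $\psi$ give

$$D^\sigma(\mu)=2\sum_{i<N-1}\mathbb E\operatorname{Var}(w_i\mid w_0,\dots,w_{i-1})\le N\psi(H(\mu)/N).$$

Hence $V^\sigma_N\le\psi$. Independent entries, uniform on $k$ vertices, give $V_N^\sigma(\log k)\ge(1-1/N)(1-1/k)$. Concavity and monotonicity yield $V^\sigma_N\ge(1-1/N)\psi$. Let $N\to\infty$. ∎

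This curve increases strictly up to $\log(m+1)$, so the threshold of Theorem 5 is sharp for every $m$. With one input, the benefit of learning decreases linearly and vanishes at one bit per step.

### 5.2 The Role of Continuity

Take $m=1$ above. Let $g(x,u)=1/2$ for $u\ge0$ and $g(x,u)=-1/2$ otherwise. There is no hidden state, but every controller has $|x_{n+1}|\ge1/2$. It therefore pays at least $1/2=V^\sigma(\infty)$ per step.

By contrast, for any continuous $g$, however steep, Corollary 1 gives long-run cost $O(1/N)$ with a constant independent of $g$. Continuity cannot be dropped, and its modulus affects only the transient in our bound.

## 6 Conclusion

For a constrained linear model with bounded error and convex cost, the long-run worst-case value of learning is determined by the entropy of the hidden dynamics. At zero entropy, learning is worth as much as full preview. From $\log(m+1)$ onward, it is worth nothing. The separation of safety from learning in [1] loses nothing in this sense, since a scheme of that form approaches the optimum among all safe controllers.

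The scheme establishes a limit and is not a practical algorithm. Its scenario tree is exponential in $N$, and its oracle is an infinite mixture. Some difficulty is inherent: regulating $x_{n+1}=u_n+g(u_n)$ amounts to finding a fixed point from function evaluations, which can take exponentially many evaluations in the dimension [27]. Our regret is also measured on the realized errors, and a controller that knows a particular $g$ may do better by steering toward favorable ones. Efficient versions for structured oracles, and the exact minimax cost for memoryless errors alone, remain open.
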